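# Approximately Diagonalizing Multiset Automata Using Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted multiset automaton is a weighted automaton whose transition matrices commute. DeBenedetto and Chiang showed that every such automaton is equivalent to one whose transition matrices are approximately simultaneously diagonalizable. We give a short, self-contained proof, in which state vectors are polynomials and transitions are partial derivatives. The proof (1) writes down the perturbation and its eigenvectors explicitly, and (2) lowers the number of states, for an automaton with $d$ states and $m$ symbols, from $\binom{2m+d}{d-1}$ to $\binom{m+d-1}{d-1}$. A small variation needs at most $4^{d-1}$ states, whatever the alphabet.

## 1. Introduction

Weighted multiset automata assign weights to inputs without regard to the order of their symbols. The easiest ones to train are those with diagonal transition matrices, because diagonal matrices commute automatically. It is natural to ask how much this restriction loses, since some families of commuting matrices are not even limits of simultaneously diagonalizable families (O'Meara & Vinsonhaler, 2006).

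DeBenedetto & Chiang (2020, Theorem 4 and Proposition 7) showed that the obstacle disappears if states may be added. Their proof, the only one we know of in the literature, splits the matrices into blocks, triangularizes them simultaneously, and rewrites the automaton as a sum, over monotone sequences of states, of shuffle products of one-symbol automata. It then perturbs each one-symbol automaton using its Jordan form, carries the perturbations through direct sums and Kronecker sums by norm estimates, and counts the states using generating functions.

In this paper, we keep only the splitting into blocks, which we prove by a short induction. Everything else is replaced by one observation: the derivative $\partial/\partial x$ is the limit, as $t\to0$, of the operator $(1+tx)\,\partial/\partial x$, which has the powers of $1+tx$ as eigenvectors.

- In Section 3, we use this observation to prove their theorem with a smaller number of states. The only structural result we need is the decomposition of a *single* matrix into generalized eigenspaces.
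- In Section 4, we adapt the construction so that the bound does not depend on the alphabet.

Both halves of the construction have classical sources. Describing commuting matrices by derivatives goes back to the inverse systems of Macaulay (1916); see Jelisiejew & Šivic (2022) for a modern account. The closest use that we know of is by Ramya & Tengse (2022), who apply it to compare commutative and diagonal branching programs. Our perturbation spreads a repeated eigenvalue over a small grid, and is a dual form of the *distraction* of a monomial ideal (Hartshorne, 1966; see also Cartwright et al., 2009). The link between such colliding points and limits of diagonalizable matrices appears in de Boor & Shekhtman (2008). Our contribution is to combine these ideas into a direct argument about automata, which relies on no result from any of these works.

## 2. Definitions

We follow the notation of DeBenedetto & Chiang (2020). The alphabet $\Sigma$ has $m\ge1$ symbols. All weights are complex, which includes real weights as a special case, and $\|\cdot\|$ is the Frobenius norm.

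### 2.1. Multiset automata

**Definition 1.** A *weighted multiset automaton* with $d\geq1$ states is a triple $M=(\lambda,\mu,\rho)$, where:

- $\lambda\in\mathbb C^{1\times d}$ holds the initial weights,
- the transition matrices $\mu(a)\in\mathbb C^{d\times d}$, for $a\in\Sigma$, commute with one another, and
- $\rho\in\mathbb C^{d\times1}$ holds the final weights.

The *weight* of $w=w_1\cdots w_n$ is $\lambda\mu(w)\rho$, where $\mu(w)=\mu(w_1)\cdots\mu(w_n)$. Two automata are *equivalent* if they give every $w\in\Sigma^*$ the same weight.

The *direct sum* of several automata is formed by concatenating their initial vectors, concatenating their final vectors, and arranging their transition matrices block-diagonally. Its weight on $w$ is the sum of their weights on $w$.

**Example 1.** Over $\Sigma=\{1,\dots,9\}$, the following automaton computes the sum of its input digits:

$$
\lambda=\begin{bmatrix}1&0\end{bmatrix},\qquad
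\mu(a)=\begin{bmatrix}1&a\\0&1\end{bmatrix},\qquad
\rho=\begin{bmatrix}0\\1\end{bmatrix}.
$$

### 2.2. Approximate diagonalizability

**Definition 2.** Matrices $B_1,\dots,B_m$ are *simultaneously diagonalizable* if they have a common basis of eigenvectors. Matrices $A_1,\dots,A_m$ are *approximately simultaneously diagonalizable* (ASD) if, for every $\epsilon>0$, some simultaneously diagonalizable $B_1,\dots,B_m$ satisfy $\|B_i-A_i\|\le\epsilon$ for all $i$.

A change of basis does not affect the weights of an automaton. It also preserves the ASD property, because conjugation by a fixed matrix is continuous. So we may specify an automaton by giving a finite-dimensional vector space $V$, a linear functional $\lambda$ on $V$, commuting operators $\mu(a)$ on $V$, and a vector $\rho\in V$. The number of states is $\dim V$.

## 3. Diagonalization

The polynomials of total degree less than $d$ in $m$ variables form a space of dimension

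$$
S_m(d)=\binom{m+d-1}{d-1}=\frac{d(d+1)\cdots(d+m-1)}{m!}. \tag{1}
$$

**Theorem 1.** *Every weighted multiset automaton with $d$ states over $m$ symbols is equivalent to a complex-weighted multiset automaton that has at most $S_m(d)$ states and has ASD transition matrices.*

Since $S_m(d)\le\binom{2m+d}{d-1}$, and we can always add states whose weights are all zero, this contains both Theorem 4 and Proposition 7 of DeBenedetto & Chiang (2020). We prove it first when each transition matrix has only one eigenvalue (§3.1), and then in general (§3.2).

### 3.1. Single eigenvalues

*Proof of Theorem 1 when each $\mu(a)$ has a single eigenvalue $\alpha_a$.* Write $\mu(a)=\alpha_aI+N_a$, so that the $N_a$ are nilpotent and commute.

**Construction.** Any product of $d$ of the $N_a$, with repetitions allowed, is zero. Indeed, let $B$ be a nonzero product of them, possibly the empty product $I$. Then $N_a$ maps the image of $B$ into itself (by commutativity) but not onto itself (by nilpotence), so $\operatorname{rank}N_aB<\operatorname{rank}B$.

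Take a variable $x_a$ for each symbol, write $\partial_a=\partial/\partial x_a$, and let $V$ be the space of polynomials in these variables of total degree less than $d$. By the previous paragraph, all entries of the matrix

$$
G=\exp\Big(\sum_{a}x_aN_a\Big)
$$

lie in $V$. Define an automaton $M'$ on $V$ by

$$
\lambda'(f)=f(0),\qquad \mu'(a)=\alpha_a+\partial_a,\qquad \rho'=\lambda G\rho. \tag{2}
$$

Partial derivatives commute, so $M'$ is a multiset automaton with $S_m(d)$ states.

**Equivalence.** Because the $N_a$ commute, $\partial_aG=GN_a$, that is,

$$
(\alpha_a+\partial_a)\,G=G\,\mu(a). \tag{3}
$$

Applying (3) once for each symbol of $w$ gives $\mu'(w)\rho'=\lambda G\mu(w)\rho$. At $x=0$ we have $G=I$, so $M'$ gives $w$ the weight $\lambda\mu(w)\rho$.

**ASD.** The operators

$$
\mu'_t(a)=\alpha_a+(1+tx_a)\,\partial_a
$$

map $V$ into itself and tend to $\mu'(a)$ as $t\to0$. For $t\ne0$, the substitution $y_a=1+tx_a$ is an invertible affine change of variables. So the monomials $y^k=\prod_a y_a^{k_a}$ with $\sum_ak_a<d$ form a basis of $V$. They are common eigenvectors, since

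$$
\mu'_t(a)\,y^k=(\alpha_a+tk_a)\,y^k. \tag{4}
$$

Hence the $\mu'(a)$ are ASD. ∎

**Example 2.** In Example 1, every $\alpha_a$ is $1$, and

$$
\rho'=\sum_a a\,x_a=\sum_a a\,\frac{y_a-1}{t}.
$$

Suppose that $w$ contains $n_a$ copies of the digit $a$. By (4), the automaton $(\lambda',\mu'_t,\rho')$ is diagonal in the basis $1,y_1,\dots,y_9$, and it gives $w$ the weight

$$
\sum_a a\,\frac{(1+t)^{n_a}-1}{t}.
$$

As $t\to0$, this tends to the digit sum $\sum_a a\,n_a$.

### 3.2. General case

*Proof of Theorem 1.* We use induction on $d$. If every $\mu(a)$ has a single eigenvalue, as is the case when $d=1$, then §3.1 applies.

Otherwise, some $\mu(a)$ has at least two eigenvalues. Then $\mathbb C^d$ is the direct sum of its generalized eigenspaces $\ker(\mu(a)-\alpha I)^d$, whose dimensions $d_1,\dots,d_s$ are all less than $d$. Every $\mu(b)$ commutes with $\mu(a)$ and therefore preserves these kernels. So, in a suitable basis, $M$ is a direct sum of multiset automata with $d_1,\dots,d_s$ states.

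Replace each summand using the induction hypothesis. The new direct sum is equivalent to $M$, and its transition matrices are ASD, because they can be perturbed and diagonalized block by block. By (1), $S_m(d)/d$ is nondecreasing in $d$, so the number of states is at most

$$
\sum_jS_m(d_j)\le\sum_jd_j\,\frac{S_m(d)}{d}=S_m(d). \qquad ∎
$$

Neural networks often use the vector of forward weights $\lambda\mu(w)$ instead of a single weight, and the construction preserves this information too. Neither $\lambda'$ nor $\mu'$ depends on $\rho$, and $\rho'=R\rho$ for a matrix $R$ that does not depend on $\rho$. Letting $\rho$ vary gives $\lambda\mu(w)=\lambda'\mu'(w)R$ for all $w$.

When $m=1$, Theorem 1 adds no states. For this case, DeBenedetto & Chiang (2020) also bound the error that a perturbation causes on long inputs. That result is independent of Theorem 1, and we give a short proof of it in Appendix A.

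## 4. Large Alphabets

The construction above uses one variable per symbol, but $d-1$ variables are always enough. Dutta et al. (2024, Theorem 14) use a similar reduction in the number of variables, and reach the same binomial coefficient, in their work on Waring rank.

**Proposition 2.** *In Theorem 1, at most $\binom{2d-2}{d-1}\le4^{d-1}$ states are needed, regardless of $m$.*

*Proof.* If $d=1$, then $M$ is already diagonal. For the other cases, it is enough to fix $r\ge1$ and show that $S_r(d)$ states suffice whenever $d\le r+1$. By the induction of §3.2, with $S_r$ in place of $S_m$, we may assume that $\mu(a)=\alpha_aI+N_a$ as in §3.1.

Every linear combination of the $N_a$ is nilpotent, so it fixes no nonzero vector. Hence either $\rho=0$, or $\rho$ lies outside the span of the vectors $N_a\rho$. In both cases, that span has dimension at most $d-1\le r$. Choose symbols $b_1,\dots,b_r$, not necessarily distinct, and scalars $c_{ai}$ such that

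$$
N_a\rho=\sum_{i=1}^r c_{ai}N_{b_i}\rho\qquad\text{for all }a\in\Sigma.
$$

Repeat construction (2) with variables $x_1,\dots,x_r$ and

$$
G=\exp\Big(\sum_ix_iN_{b_i}\Big),\qquad \mu'(a)=\alpha_a+\sum_ic_{ai}\partial_i.
$$

For any constant row vector $u$, we have

$$
\mu'(a)(uG\rho)=uG\mu(a)\rho=u\mu(a)G\rho.
$$

Iterating and using commutativity gives $\mu'(w)\rho'=\lambda\mu(w)G\rho$, and setting $x=0$ proves equivalence. If we replace each $\partial_i$ by $(1+tx_i)\partial_i$, the basis polynomials $y^k$ become common eigenvectors, with eigenvalues $\alpha_a+t\sum_ic_{ai}k_i$. So the $\mu'(a)$ are ASD. ∎

For instance, with $d=5$ states and $m=10$ symbols, the earlier bound is $12{,}650$ states, Theorem 1 gives $1{,}001$, and Proposition 2 gives $70$.

## 5. Conclusion

After a splitting by eigenvalues, the approximate diagonalization of multiset automata comes down to two identities. Equation (3) turns transitions into derivatives, and equation (4) diagonalizes a small perturbation of those derivatives. The resulting bounds on the number of states improve on the earlier one, although we do not claim that they are optimal.

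## A. Error Bound for Unary Automata

The proof below follows the original plan of perturbing each Jordan block. It is shorter because rescaling the blocks first removes the need to compute the entries of their powers.

**Theorem 3** (DeBenedetto & Chiang, 2020, Theorem 3). *Let $A\in\mathbb C^{d\times d}$, $\epsilon>0$, and $0<r<1$. Some diagonalizable matrix $B$ satisfies, for all $n\ge0$,*

$$
\|B^n-A^n\|\le
\begin{cases}
r^n\epsilon&\text{if $A$ is nilpotent,}\\
n\epsilon\,\|A^n\|&\text{otherwise.}
\end{cases}
$$

*Proof.* The case $n=0$ is trivial, so let $n\ge1$. Put $s=r$ if $A$ is nilpotent, and let $s>0$ be the spectral radius of $A$ otherwise.

A fixed change of basis alters norms by a bounded factor, and $\epsilon$ is arbitrary, so we may replace $A$ by any similar matrix. By taking the Jordan form and rescaling the basis vectors, we may assume that $A$ is block diagonal, with blocks of two kinds:

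- $\alpha U$, where $\alpha\ne0$ and $U$ has ones on the diagonal and superdiagonal and zeros elsewhere, and
- $Z$, strictly upper triangular with $\|Z\|\le s/2$.

For each block, choose a diagonal matrix $D$ with distinct entries in $[0,1]$ and $\|D\|\le s/2$. Let $0<t<\min\{1,\epsilon/d\}$, and form $B$ by replacing $\alpha U$ with $\alpha(U-tD)$ and $Z$ with $Z+tD$. Each new block is triangular with distinct diagonal entries, so $B$ is diagonalizable.

For a block of the first kind, $0\le(1-t)U\le U-tD\le U$ entrywise, and therefore

$$
0\le U^n-(U-tD)^n\le\big(1-(1-t)^n\big)U^n\le nt\,U^n.
$$

So the error in this block has norm at most $nt\|(\alpha U)^n\|\le nt\|A^n\|$.

For a block of the second kind, $(Z+tD)^n-Z^n$ expands into $2^n-1$ products, each of norm at most $t(s/2)^n$. So the error in this block has norm at most $ts^n$.

There are at most $d$ blocks. If $A$ is nilpotent, all are of the second kind, and the total error is at most $dtr^n\le r^n\epsilon$. Otherwise $s^n\le\|A^n\|$, and the total error is at most $dnt\|A^n\|\le n\epsilon\|A^n\|$. ∎
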